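\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bL}{\bar\Lambda}
\newcommand{\hL}{\widehat\Lambda}

\begin{document}

\title{A global maximum principle with forward and backward second-order adjoint equations for finite state forward-backward stochastic difference systems}
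\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: We consider the optimal control of fully coupled forward-backward stochastic difference systems (FBS$\Delta$Ss) driven by a finite state process, in any dimension and with an arbitrary control domain. We assume a monotone condition and Lipschitz derivatives in the state. At every time and on every path, an optimal control is shown to maximize a generalized Hamiltonian up to an explicit defect. The defect is cubic in the change of the coefficients and their derivatives, and it vanishes for dynamics that are affine in the state. The Hamiltonian contains two second-order adjoint fields, of which one solves a backward equation and the other a forward equation. For a time step $h$ the defect carries a factor $\sqrt h$. Its constant is independent of $h$ if the transition probabilities are bounded below and the diffusion is affine in $z$ with slope close to a constant dissipative matrix, as it is for partially coupled systems. Both orders are sharp. We also show that the quadratic Hamiltonian suggested by the continuous time theory can miss its maximum by a fixed amount for arbitrarily small $h$.

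\textbf{Keywords}: forward-backward stochastic difference equations; finite state process; nonconvex control domain; second-order adjoint equation; global maximum principle

\section{Introduction}

The stochastic maximum principle has a local and a global form. The local form is a variational inequality for the derivative of the Hamiltonian. The global form compares the optimal control with every point of the control domain, so it remains informative when that domain is, for instance, a finite set. For controlled diffusions the global form is due to Peng \cite{p90}, who introduced a matrix-valued second-order adjoint process. For forward-backward systems, the local form was found by Peng \cite{p93} and the global form by Hu \cite{h17}. Hu, Ji and Xue \cite{hjx} extended the latter to fully coupled systems with sufficiently weak coupling. Shi and Wu \cite{sw} had earlier treated fully coupled systems whose diffusion contains no control.

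In discrete time, Cohen and Elliott \cite{ce} developed backward stochastic difference equations driven by a finite state process. Within that framework Ji and Liu \cite{jl} studied the control of forward-backward stochastic difference equations (FBS$\Delta$Es). For a convex control domain they proved
\begin{equation}\label{local}
\ip{H_u(t)}{v-\bar u_t}\le0,\qquad v\in U_t,
\end{equation}
both for partially coupled systems and for scalar fully coupled systems under a strong monotone condition. For other driving noises, Niu, Moon and Meng \cite{nmm} obtained (\ref{local}) under a generalized monotone condition, and Chen and Zhang \cite{cz} obtained it on an infinite horizon. These results are local and of first order. Second-order conditions for discrete time stochastic systems were studied by Song and Yao \cite{sy}. We know of no global maximum principle for FBS$\Delta$Ss in the literature.

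Already for deterministic difference equations, an optimal control need not maximize $H$. The substitute is the approximate maximum principle of Gabasov and Kirillova \cite{gk} and Mordukhovich \cite{m88} (see also \cite{ms}), in which the maximum is attained up to a defect that vanishes with the time step. We therefore attach step sizes $h_t$ to the model of \cite{jl}, which is the case $h_t\equiv1$. We work in any dimension, with arbitrary sets $U_t$, under one monotone condition that covers both systems of \cite{jl}. For coefficients with Lipschitz derivatives in the state $\lambda=(x,y,z)$, we construct a Hamiltonian $\HH$ such that, for every $t$, $\omega$ and $v\in U_t$,
\begin{equation}\label{intro}
\HH(t,v)-\HH(t,\bar u_t)\le C\sqrt{h_t}\,\delta^2\Big[\delta\big(1+\max_{j\le t}|k_j|\big)+|\delta H_\lambda|\Big].
\end{equation}
Here $k$ is the forward adjoint process, while $\delta$ and $\delta H_\lambda$ are the changes in $(b,\sigma,f)$ and in $H_\lambda$ when $\bar u_t$ is replaced by $v$. For smooth data the right side is $O(|v-\bar u_t|^3)$. Thus (\ref{local}) is the first-order part of (\ref{intro}), and a second-order condition follows as well. For dynamics affine in the state, the right side can be replaced by zero.

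The constant in (\ref{intro}) is finite on every finite horizon. Given a lower bound on the transition probabilities and an upper bound on $\sum_th_t$, it is independent of the number and size of the steps when $\sigma$ is affine in $z$ with slope near a constant dissipative matrix. That matrix need not be small. Examples show that the powers $\sqrt{h_t}$ and $\delta^3$ are optimal for $\HH$, and that neither restriction on $\sigma$ can simply be dropped from the uniform statement.

Two difficulties come from the backward equation. The first is that a single path has positive probability. A change of the control on that path alters $Y$ at earlier times, and hence $X$ at the present time and on the other paths. This feedback enters the cost at second order. We account for it by an additional second-order adjoint equation that runs \emph{forward} in time.

The second difficulty is that the variation of $Z$ can be of order one at a single later step, however small the steps are. A quadratic expansion in $z$ is then inaccurate. We give a partially coupled problem with deterministic coefficients, smooth in the state, for which the discrete counterpart of the Hamiltonians in \cite{p90,h17} misses its maximum by $1/2$ for every step $h=1/N$. For this reason our second-order adjoints are functions rather than matrices.

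Several tools are borrowed. The first-order adjoint equation and the product rule are those of \cite{jl}, and the exact increment formula is of Rozonoer's type \cite{r59}. Our algebraic equation (\ref{alg}) is a two-sided version of the one in \cite{hjx}. The monotone condition combines ideas from \cite{pw,yu}. A random field is also used in place of a quadratic expansion in \cite{rf}, for differential equations with jumps.

Section 2 formulates the problem and proves the a priori estimates. The global maximum principle is established in Section 3. Section 4 gives conditions under which simpler Hamiltonians suffice, and Section 5 contains the examples.

\section{Preliminaries and model formulation}

Let $W$ be a process with values in the standard basis of $\R^d$, $d\ge2$, with $W_0$ deterministic. Let $\{\F_t\}_{t=0}^T$ be its filtration and write $\E_t=\E[\,\cdot\,|\F_t]$. All transition probabilities are assumed to be at least $\mu>0$. The atoms of $\F_t$ are called the \emph{nodes} at time $t$. They form a tree in which each node before time $T$ has $d$ children, and an adapted process is a function on this tree. The \emph{subtree} of a node $c$ consists of $c$ and its descendants, and $\E_c=\E[\,\cdot\,|c]$.

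Fix steps $h_0,\dots,h_T\in(0,1]$ with $\sum_th_t\le\tau$. Let $M'_{t+1}$ consist of the first $d-1$ coordinates of $M_{t+1}=W_{t+1}-\E_tW_{t+1}$. With $*$ denoting transposition, put
\[
\bar M_{t+1}=\big(\E_t[M'_{t+1}(M'_{t+1})^*]\big)^{-1/2}M'_{t+1},\qquad \Delta B_t=\sqrt{h_t}\,\bar M_{t+1}.
\]
Then $\E_t\Delta B_t=0$, $\E_t[\Delta B_t\Delta B_t^*]=h_tI$ and $|\Delta B_t|^2\le h_t/\mu$. By a dimension count, each $\F_{t+1}$-measurable vector has a unique representation $y+z\Delta B_t$ with $y,z$ being $\F_t$-measurable.

Write $\Delta X_t=X_{t+1}-X_t$ and $\Lambda=(X,Y,Z)$, with values $\lambda=(x,y,z)\in\R^m\times\R^n\times\R^{n\times(d-1)}$. The state equation is
\begin{equation}\label{state}
\left\{
\begin{array}{rcl}
\Delta X_t&=&h_t\,b(t,\Lambda_t,u_t)+\sigma(t,\Lambda_t,u_t)\Delta B_t,\\
\Delta Y_t&=&-h_{t+1}f(t+1,\Lambda_{t+1},u_{t+1})+Z_t\Delta B_t,\\
X_0&=&x_0,\qquad Y_T=y_T,
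\end{array}\right.
\end{equation}
and we minimize
\begin{equation}\label{cost}
J(u)=\E\sum_{t=0}^Th_t\,l(t,\Lambda_t,u_t)
\end{equation}
over the adapted processes with $u_t\in U_t$. The $U_t$ are arbitrary nonempty sets. At time $T$ we put $Z_T=0$, $b=0$ and $\sigma=0$, and we let $f$ and $l$ depend only on $(\omega,x,u)$. If $h_T=1$, then $l(T,\cdot)$ is a terminal cost and $f(T,\cdot)$ acts as a terminal condition depending on $X_T$. An Euler scheme corresponds to $h_T=1$ and $h_t=h$ for $t<T$.

\begin{assumption}\label{A1}
The maps $b,\sigma,f,l$ are adapted and continuously differentiable in $\lambda$. The norms of $b_\lambda,\sigma_\lambda,f_\lambda$ are at most $L$.
\end{assumption}

\begin{assumption}\label{A2}
There are $\alpha>0$ and $G\in\R^{n\times m}$, of any rank and of norm at most $L$, such that every value $(\bb,\bs,\ff)$ of $(b_\lambda,\sigma_\lambda,f_\lambda)$ satisfies
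\begin{equation}\label{mono}
-\ip{\ff\lambda}{Gx}+\ip{G\bb\lambda}{y}+\ip{G\bs\lambda}{z}\le-\alpha\big(|\bb\lambda^\circ|^2+|\bs\lambda^\circ|^2\big)
\end{equation}
for all $\lambda=(x,y,z)$, where $\lambda^\circ=(0,y,z)$.
\end{assumption}

\begin{assumption}\label{A3}
The derivatives $b_\lambda,\sigma_\lambda,f_\lambda,l_\lambda$ are $L$-Lipschitz in $\lambda$, and $|l_\lambda|\le L$ along the optimal pair under consideration.
\end{assumption}

No regularity in $u$ is required. Under Assumption \ref{A3}, let $\nu$ be the least constant such that $\sigma_z(t,\cdot)$ is $\nu\sqrt{h_t}$-Lipschitz in $z$ for every $t$. Thus $\nu\le L$ if $h_t\equiv1$, and $\nu=0$ if $\sigma$ is affine in $z$.

\begin{remark}\label{compare}
For $h_t\equiv1$, (\ref{state})--(\ref{cost}) is the model of \cite{jl} after a linear change of the coordinates of $Z$ and $\sigma$. Since $X_0$ is fixed and $f(0,\cdot)$ does not occur in (\ref{state}), we may freeze $x=x_0$ in $b(0,\cdot)$ and $\sigma(0,\cdot)$ and take $f(0,\cdot)=0$. With $G=0$, (\ref{mono}) says exactly that the system is partially coupled. For the fully coupled system of \cite{jl}, take $G=1$. The monotone condition imposed there bounds the left side of (\ref{mono}) by $-\alpha_0|\lambda^\circ|^2$ for $t<T$, with some $\alpha_0>0$, and by $0$ for $t=T$. So (\ref{mono}) holds with $\alpha=\alpha_0/(2L^2)$.
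\end{remark}

Throughout, $C$ denotes constants that depend only on $L,\alpha,\mu,\tau$. For a vector $\lambda$ let $|\lambda|_t=|x|+|y|+\sqrt{h_t}|z|$. For a process $\lambda$ and a node $c$ at time $t$, let
\[
[\lambda]_t=\max_{j\ge t}(|x_j|+|y_j|)+\Big(\sum_{j\ge t}h_j|z_j|^2\Big)^{1/2},\qquad
\|\lambda\|_{\beta,c}=\big(\E_c[\lambda]_t^\beta\big)^{1/\beta}.
\]
For a random variable, $\|\cdot\|_{\beta,c}$ is the $L^\beta$ norm conditional on $c$. We omit $t$ and $c$ at the root.

Call a triple of linear maps $(\bb,\bs,\ff)$ at a node \emph{admissible} if their norms are at most $L$ and (\ref{mono}) holds. At time $T$ we also require that $\bb=0$, $\bs=0$ and that $\ff$ act only on $x$. The admissible triples form a closed convex set containing $0$. On the subtree of a node $c$ at time $t$, consider the linear system
\begin{equation}\label{lin}
\left\{
\begin{array}{rcll}
x_{j+1}&=&x_j+h_j(\bb_j\lambda_j+b^0_j)+(\bs_j\lambda_j+\sigma^0_j)\Delta B_j,&t\le j<T,\\
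\tilde y_{j+1}&=&y_j+z_j\Delta B_j,&t\le j<T,\\
\tilde y_j&=&y_j+h_j(\ff_j\lambda_j+f^0_j),&t\le j\le T,
\end{array}\right.
\end{equation}
with $x_t$ given, $y_T=0$ and $z_T=0$. The size of its adapted sources is
\[
S=\sum_{j\ge t}h_j(|b_j^0|+|f_j^0|)+\Big(\sum_{j\ge t}h_j|\sigma_j^0|^2\Big)^{1/2}.
\]

\begin{lemma}\label{L2}
For admissible coefficients, (\ref{lin}) has a unique solution, and
\begin{align}
|\tilde y_t|+\|\lambda\|_{2,c}&\le C(|x_t|+\|S\|_{2,c}),\label{l2a}\\
\ip{Gx_t}{\tilde y_t}&\ge-C\|S\|_{2,c}(|x_t|+\|S\|_{2,c}).\label{l2b}
\end{align}
Under Assumptions \ref{A1} and \ref{A2}, (\ref{state}) has a unique solution for each control.
\end{lemma}

\begin{proof}
Let $D^2=\E_c\sum_jh_j(|\bb_j\lambda_j^\circ|^2+|\bs_j\lambda_j^\circ|^2)$ and $\tilde y_{T+1}=0$. The conditional mean of the increment of $\ip{Gx_j}{\tilde y_j}$ is
\[
h_j\big[-\ip{\ff_j\lambda_j+f_j^0}{Gx_j}+\ip{G(\bb_j\lambda_j+b_j^0)}{y_j}+\ip{G(\bs_j\lambda_j+\sigma_j^0)}{z_j}\big].
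\]
Summing over $t\le j\le T$ and using (\ref{mono}), we get
\begin{equation}\label{energy}
\alpha D^2\le\ip{Gx_t}{\tilde y_t}+C\|S\|_{2,c}\|\lambda\|_{2,c}.
\end{equation}
The inequalities of Doob and Gronwall, applied to the forward equation, give
\begin{equation}\label{fw}
\big\|\max_j|x_j|\big\|_{2,c}\le C(|x_t|+D+\|S\|_{2,c}).
\end{equation}

Put $g_j=\ff_j(x_j,0,0)+f_j^0$, so that $\tilde y_j-h_jg_j=y_j+h_j\ff_j\lambda_j^\circ$. We have
\[
|y_j+h_j\ff_j\lambda_j^\circ|^2\le(1+Ch_j)|y_j|^2+(\tfrac12+Ch_j)h_j|z_j|^2,\qquad
|y_j|^2+h_j|z_j|^2=\E_j|\tilde y_{j+1}|^2 .
\]
Therefore
\[
|\tilde y_j|^2+\tfrac12h_j|z_j|^2\le(1+Ch_j)\E_j|\tilde y_{j+1}|^2+2h_j|g_j||\tilde y_j| .
\]
By Gronwall's inequality, $\E_c\sum_jh_j|\lambda_j^\circ|^2\le C\E_c[\max_j|\tilde y_j|\sum_jh_j|g_j|]$. Moreover $\tilde y_j=\E_j\sum_{i\ge j}h_i(\ff_i\lambda_i^\circ+g_i)$ and $y_j=\E_j\tilde y_{j+1}$. The inequalities of Doob and Young now yield
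\[
\big\|\max_j|\tilde y_j|\big\|_{2,c}+\|\lambda^\circ\|_{2,c}\le C\Big\|\sum_jh_j|g_j|\Big\|_{2,c}.
\]
Together with (\ref{fw}), this bounds the left side of (\ref{l2a}) by $C(|x_t|+D+\|S\|_{2,c})$. Inserting (\ref{energy}) and using Young's inequality proves (\ref{l2a}). Then (\ref{l2b}) follows from (\ref{energy}). The system has as many scalar equations as unknowns, so uniqueness implies existence.

Finally, write (\ref{state}) as $\mathcal R(w)=0$, where $\mathcal R$ is a $C^1$ map between Euclidean spaces of equal dimension. A difference $w-w'$ solves (\ref{lin}) with averaged derivatives as coefficients and with sources linear in $\mathcal R(w)-\mathcal R(w')$. By (\ref{l2a}), $|w-w'|$ is at most a fixed multiple of $|\mathcal R(w)-\mathcal R(w')|$. Hence $\mathcal R$ is injective, has closed range and has an invertible Jacobian. Its range is then also open, so $\mathcal R$ is onto.
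\end{proof}

Let $\Gamma$ be the least constant such that
\begin{equation}\label{Gamma}
\|\lambda\|_{\beta,c}\le\Gamma(|x_t|+\|S\|_{\beta,c}),\qquad\beta=4,8,
\end{equation}
for every $c$ and every system (\ref{lin}) whose coefficients lie, at each node, in the closed convex hull of the values of $(b_\lambda,\sigma_\lambda,f_\lambda)$ at that node. By (\ref{l2a}), we always have $\Gamma\le C\mu^{-T/2}$. The next lemma gives a bound free of $T$.

\begin{lemma}\label{Lp}
There is $\varepsilon_0>0$, depending only on $L,\alpha,\mu,\tau$, with the following property. Let Assumptions \ref{A1} and \ref{A2} hold. Suppose that a constant matrix $A\in\R^{m\times n}$ of norm at most $L$ satisfies
\begin{equation}\label{Acond}
\ip{GAy}{y}\le-\alpha|Ay|^2,\qquad|\sigma_z(t,\lambda,u)z'-Az'|\le\varepsilon_0|z'|
\end{equation}
for all $t<T$ and all values of the other variables. Then $\Gamma\le C$.
\end{lemma}

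\begin{proof}
We use Garsia's lemma \cite{g73}: if $a_j\ge0$ are adapted and a random variable $\zeta$ satisfies $\E_j\sum_{i\ge j}a_i\le\zeta$ for all $j$, then $\|\sum_ja_j\|_r\le r\|\zeta\|_r$ for $r\ge1$.

All norms below are conditional on $c$, and $\beta\in\{4,8\}$. Let $S^*=\max_{j\ge t}(\E_jS^2)^{1/2}$. Then $S\le S^*$ and $\|S^*\|_\beta\le C\|S\|_\beta$. Lemma \ref{L2}, applied at each node, gives
\begin{equation}\label{node}
|\tilde y_j|+(\E_j[\lambda]_j^2)^{1/2}\le C(|x_j|+S^*).
\end{equation}
Set $x_j'=x_j-A\tilde y_j$. By (\ref{Acond}), (\ref{node}) and (\ref{l2b}),
\[
\alpha|A\tilde y_j|^2\le\ip{Gx_j'}{\tilde y_j}-\ip{Gx_j}{\tilde y_j}\le C(|x_j'|+S^*)(|x_j|+S^*).
\]
It follows that $|x_j|\le C(|x_j'|+S^*)$. Put $D_j=\|\max_{t\le i\le j}|x_i'|+S^*\|_\beta$. By (\ref{node}) and Garsia's lemma,
\begin{equation}\label{gar}
\Big\|\max_{i\le j}(|x_i|+|y_i|)+\Big(\sum_{i\le j}h_i|z_i|^2\Big)^{1/2}\Big\|_\beta\le CD_j .
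\end{equation}
The new variable satisfies
\[
\Delta x_j'=h_j\big[\bb_j\lambda_j+b_j^0+A(\ff_j\lambda_j+f_j^0)\big]+(\bs_j\lambda_j-Az_j+\sigma_j^0)\Delta B_j .
\]
If $h_i+\dots+h_{j-1}\le\eta\le1$, the Burkholder--Davis--Gundy inequality and (\ref{gar}) give
\[
D_j\le CD_i+C(\sqrt\eta+\varepsilon_0)D_j .
\]
Choose $\eta$ and $\varepsilon_0$ so that the last coefficient is at most $1/2$. Then $D_j\le CD_i$. For a single step of any length, (\ref{node}) gives $D_{j+1}\le CD_j$. At most $\tau/\eta+1$ pairs of such moves lead from $t$ to $T$. Hence $D_T\le CD_t\le C(|x_t|+\|S\|_\beta)$, and (\ref{gar}) finishes the proof.
\end{proof}

Partially coupled systems satisfy (\ref{Acond}) with $A=0$. From now on, $C'$ denotes constants that depend only on $L,\alpha,\mu,\tau$ and on upper bounds for $\Gamma$ and $\nu$.

\section{Global maximum principle for the fully coupled FBS$\Delta$E system}

Assumptions \ref{A1} and \ref{A2} are in force in this section. Let $\bar u$ be an optimal control with trajectory $\bL$. We write $\varphi(t)=\varphi(t,\bL_t,\bar u_t)$ for any coefficient or derivative $\varphi$.

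Fix a node $a$ at time $s$ and a point $v\in U_s$. Let $u$ be equal to $v$ at $a$ and to $\bar u$ at all other nodes, and let $\bL+\hL$ be its trajectory. At $a$, put
\[
\delta\varphi(\lambda)=\varphi(s,\bL_s+\lambda,v)-\varphi(s),\qquad
\delta=|\delta b(0)|+|\delta\sigma(0)|+|\delta f(0)|,\qquad\varepsilon=\sqrt{h_s}\,\delta .
\]
Let $a_0,\dots,a_s=a$ be the path from the root to $a$. Let $\mathcal C$ be the set of nodes off this path whose parent lies on it. The members of $\mathcal C$ are disjoint events, and their subtrees contain all nodes off the path.

We linearize the state equation everywhere except at $a$. For $\varphi=b,\sigma,f$, let $\varphi^a_t(\lambda)$ be $\delta\varphi(\lambda)$ at the node $a$ and $\varphi_\lambda(t)\lambda$ at the other nodes. The variational equation for $\xi=(\xi^x,\xi^y,\xi^z)$ is
\begin{equation}\label{var}
\left\{
\begin{array}{rcl}
\Delta\xi^x_t&=&h_tb^a_t(\xi_t)+\sigma_t^a(\xi_t)\Delta B_t,\\
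\Delta\xi^y_t&=&-h_{t+1}f^a_{t+1}(\xi_{t+1})+\xi_t^z\Delta B_t,\\
\xi^x_0&=&0,\qquad\xi^y_T=0.
\end{array}\right.
\end{equation}
Its coefficients have admissible derivatives, so it has a unique solution by Lemma \ref{L2}. Put $e=\hL-\xi$.

\begin{lemma}\label{est}
Under Assumption \ref{A3}, we have
\begin{equation}\label{glob}
\|\hL\|_2+\|\xi\|_2\le C\varepsilon\,\PP(a)^{1/2},\qquad\|e\|_2+\|\xi\|_4^2\le C'\varepsilon^2\,\PP(a)^{1/2}.
\end{equation}
Moreover, for each $c\in\mathcal C$,
\begin{equation}\label{loc}
\|\hL\|_{4,c}\le\Gamma|\widehat X(c)|,\qquad\|\xi\|_{8,c}\le\Gamma|\xi^x(c)|,\qquad
\|e\|_{4,c}\le C'\big(|e^x(c)|+|\xi^x(c)|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Both $\hL$ and $\xi$ solve systems (\ref{lin}) whose coefficients are averaged derivatives. Their only source is $(\delta b(0),\delta\sigma(0),\delta f(0))$, placed at $a$. So $S\le\varepsilon1_a$ on the whole tree, and $S=0$ on the subtree of any $c\in\mathcal C$. The bounds on $\hL$ and $\xi$ follow from (\ref{l2a}) and (\ref{Gamma}).

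The process $e$ solves (\ref{lin}) with the derivatives averaged between $\bL+\xi$ and $\bL+\hL$. Its sources vanish at $a$, and at the other nodes they are
\[
\varphi^0_t=\varphi(t,\bL_t+\xi_t,\bar u_t)-\varphi(t)-\varphi_\lambda(t)\xi_t,\qquad\varphi=b,\sigma,f .
\]
Clearly $|b_t^0|+|f_t^0|\le C|\xi_t|^2$. Treating $(\sigma_x,\sigma_y)$ and $\sigma_z$ separately, we get
\begin{equation}\label{sig}
\big|[\sigma_\lambda(t,\bL_t+\lambda,u_t)-\sigma_\lambda(t,\bL_t,u_t)]\lambda'\big|\le C'\big(|\lambda|\,|\lambda'|_t+|\lambda|_t\,|\lambda'|\big).
\end{equation}
Hence $|\sigma_t^0|\le C'|\xi_t||\xi_t|_t$. On a subtree starting at time $t$ we thus have $S\le C'[\xi]_t^2$. Another application of (\ref{l2a}) and (\ref{Gamma}) gives the bounds on $e$.
\end{proof}

Define
\[
H(t,\lambda,u)=\ip{p_t}{b(t,\lambda,u)}+\ip{q_t}{\sigma(t,\lambda,u)}-\ip{k_t}{f(t,\lambda,u)}-l(t,\lambda,u),
\]
where $\pi=(p,k,q)$ solves the first-order adjoint equation
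\begin{equation}\label{adj}
\left\{
\begin{array}{rcl}
\Delta p_t&=&-h_{t+1}H_x(t+1)+q_t\Delta B_t,\\
\Delta k_t&=&-h_tH_y(t)-H_z(t)\Delta B_t,\\
p_T&=&0,\qquad q_T=0,\qquad k_0=0.
\end{array}\right.
\end{equation}
The norms of Section 2 apply to $\pi$, with $q$ in the role of $z$. For a process $\lambda$, put
\[
\mathcal D(\lambda)=\E\sum_{t=0}^Th_t\big[H(t,\bL_t+\lambda_t,u_t)-H(t)-H_\lambda(t)\lambda_t\big].
\]

\begin{lemma}\label{dual}
Equation (\ref{adj}) has a unique solution, and for every control $u$,
\begin{equation}\label{incr}
J(u)-J(\bar u)=-\mathcal D(\hL).
\end{equation}
If $|l_\lambda(t)|\le L$ for all $t$, then $\|\pi\|_{2,c}\le C(1+|k(c)|)$ at every node $c$.
\end{lemma}

\begin{proof}
Let $\lambda$ solve (\ref{lin}), and denote its full coefficients by $b'_j=\bb_j\lambda_j+b_j^0$, $\sigma'_j=\bs_j\lambda_j+\sigma_j^0$ and $f'_j=\ff_j\lambda_j+f_j^0$. Put
\[
I_j=\ip{p_j+h_jH_x(j)}{x_j}+\ip{k_j}{\tilde y_j},\qquad I_{T+1}=0 .
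\]
Since $p_{j+1}+h_{j+1}H_x(j+1)=p_j+q_j\Delta B_j$ for $j<T$, direct multiplication gives
\begin{equation}\label{prod}
\E_jI_{j+1}-I_j=h_j\big[\ip{p_j}{b'_j}+\ip{q_j}{\sigma'_j}-\ip{k_j}{f'_j}-H_\lambda(j)\lambda_j\big],\qquad j\le T.
\end{equation}
For $\lambda=\hL$ we have $I_0=0$, and the sum of (\ref{prod}) is (\ref{incr}).

Next, on the subtree of a node $c$ at time $t$, take $x_t=0$, the coefficients $b_\lambda(j),\sigma_\lambda(j),f_\lambda(j)$ and the sources $(b^0,\sigma^0,f^0)=(p,q,-k)$. Summing (\ref{prod}) gives
\[
\E_c\sum_{j\ge t}h_j|\pi_j|^2=-\ip{k_t}{\tilde y_t}-\E_c\sum_{j\ge t}h_jl_\lambda(j)\lambda_j .
\]
At the root, this shows that the homogeneous version of the square linear system (\ref{adj}) has only the zero solution. So (\ref{adj}) is uniquely solvable. If $|l_\lambda(j)|\le L$, the same identity and (\ref{l2a}) give $(\E_c\sum_{j\ge t}h_j|\pi_j|^2)^{1/2}\le C(1+|k_t|)$. The maxima of $|p_j|$ and $|k_j|$ are then bounded by means of (\ref{adj}) and Doob's inequality.
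\end{proof}

We now express $\mathcal D(\xi)$ through adjoint objects that do not depend on the perturbation. Set
\[
\Phi_{t+1}\lambda=x+h_tb_\lambda(t)\lambda+(\sigma_\lambda(t)\lambda)\Delta B_t,\qquad\Psi_t\lambda=y+h_tf_\lambda(t)\lambda .
\]
The homogeneous linearized equations at a node at time $t$ are
\[
x_{t+1}=\Phi_{t+1}\lambda_t,\qquad\tilde y_{t+1}=y_t+z_t\Delta B_t,\qquad\tilde y_t=\Psi_t\lambda_t ,
\]
where for $t=T$ the first two are replaced by $y_T=0$, $z_T=0$. A subtree interacts with the rest of the tree only through the values of $x$ and $\tilde y$ at its first node. This leads to two problems for each node $c$ at time $t$.

The \emph{inner problem} consists of these equations on the subtree of $c$, with $x_t=x$ given. It is uniquely solvable by Lemma \ref{L2}. We write $\lambda_t=\Theta_t^+x$ and $\tilde y_t=K_tx$ for its values at $c$.

The \emph{outer problem}, for $t\ge1$, consists of these equations at all nodes outside the subtree of $c$, with $x_0=0$ and $\tilde y_t(c)=\eta$ given. It is equivalent to (\ref{lin}) on the whole tree, with zero coefficients on the subtree of $c$ and the single source $f^0(c)=\eta/h_t$. As the zero triple is admissible, this problem is also uniquely solvable. We write $\Theta_t^-\eta$ for the value of $\lambda$ at the parent of $c$, and $R_t\eta$ for $x_t(c)$. Put $R_0=0$.

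These adapted matrices are computed by one backward and one forward recursion:
\begin{itemize}
\item $K_t=\Psi_t\Theta_t^+$, where $\Theta_T^+x=(x,0,0)$ and, for $t<T$, $\lambda=\Theta_t^+x$ is determined by $y+z\Delta B_t=K_{t+1}\Phi_{t+1}\lambda$.
\item $R_{t+1}=\Phi_{t+1}\Theta_{t+1}^-$, where at a node $c$ the vector $\lambda=\Theta^-_{t+1}\eta$ is determined by $x=R_t\Psi_t\lambda$, by $y+z\Delta B_t=\eta$ on $c$, and by $y+z\Delta B_t=K_{t+1}\Phi_{t+1}\lambda$ on the siblings of $c$.
\end{itemize}
Each of these local systems has exactly one solution. Indeed, a solution extends to one of the inner or outer problem when we attach the solutions of the adjacent problems.

Let
\[
\mathcal E_t(\lambda)=h_t\big[H(t,\bL_t+\lambda,\bar u_t)-H(t)-H_\lambda(t)\lambda\big].
\]
The \emph{backward second-order adjoint equation} is
\begin{equation}\label{Pi}
\Pi_t(x)=\mathcal E_t(\Theta_t^+x)+\E_t\big[\Pi_{t+1}(\Phi_{t+1}\Theta_t^+x)\big],\qquad\Pi_{T+1}=0 .
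\end{equation}
The \emph{forward second-order adjoint equation} starts from $\Xi_0=0$. At a node $c$ at time $t+1$, with $\lambda=\Theta_{t+1}^-(c)\eta$, it reads
\begin{equation}\label{Xi}
\Xi_{t+1}(\eta)=\frac{\mathcal E_t(\lambda)+\Xi_t(\Psi_t\lambda)+\E_t\big[1_{\Omega\setminus c}\,\Pi_{t+1}(\Phi_{t+1}\lambda)\big]}{\PP(c\,|\,\F_t)} .
\end{equation}
Both are explicit linear recursions along the optimal pair.

Finally, at the node $a$ put
\[
x^+(\lambda)=x+h_s\delta b(\lambda)+\delta\sigma(\lambda)\Delta B_s,\qquad y^-(\lambda)=y+h_s\delta f(\lambda),
\]
and let $\lambda^v$ solve the algebraic equation
\begin{equation}\label{alg}
x=R_s\,y^-(\lambda),\qquad y+z\Delta B_s=K_{s+1}\,x^+(\lambda)\quad\text{on the children of }a .
\end{equation}
For $s=T$ the second condition is replaced by $y=0$, $z=0$. The generalized Hamiltonian is
\begin{equation}\label{Ham}
\HH(s,v)=H(s,\bL_s+\lambda^v,v)-H_\lambda(s)\lambda^v+\frac1{h_s}\Big\{\E_s\big[\Pi_{s+1}(x^+(\lambda^v))\big]+\Xi_s(y^-(\lambda^v))\Big\}.
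\end{equation}

\begin{lemma}\label{ident}
Equation (\ref{alg}) has the unique solution $\lambda^v=\xi(a)$. Moreover $\HH(s,\bar u_s)=H(s)$ and
\[
\mathcal D(\xi)=\PP(a)\,h_s\big[\HH(s,v)-\HH(s,\bar u_s)\big].
\]
\end{lemma}

\begin{proof}
The process $\xi$ solves the inner problems at the children of $a$ with data $x^+(\xi(a))$. If $s\ge1$, it also solves the outer problem at $a$ with datum $y^-(\xi(a))$. So $\xi(a)$ solves (\ref{alg}). Conversely, attaching the inner and outer solutions to a solution of (\ref{alg}) produces a solution of (\ref{var}), and the latter is unique. For $v=\bar u_s$ we have $\xi=0$, which gives $\HH(s,\bar u_s)=H(s)$.

By backward induction in (\ref{Pi}), $\PP(c)\Pi_t(x)$ is the sum of $\PP(c')\mathcal E(\lambda(c'))$ over the nodes $c'$ in the subtree of $c$, where $\lambda$ is the inner solution. The complement of this subtree consists of the parent of $c$, the subtrees of the siblings of $c$, and the complement of the subtree of the parent. So by forward induction in (\ref{Xi}), $\PP(c)\Xi_t(\eta)$ is the corresponding sum over the complement, where $\lambda$ is the outer solution. It remains to split $\mathcal D(\xi)$ into the contributions of $a$, of its descendants, and of the other nodes.
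\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\bar u$ be optimal for (\ref{state})--(\ref{cost}).
\begin{enumerate}
\item[(i)] If Assumption \ref{A3} holds, then for all $s\in\{0,\dots,T\}$, $\omega\in\Omega$ and $v\in U_s$,
\begin{equation}\label{MP}
\HH(s,v)-\HH(s,\bar u_s)\le C'\sqrt{h_s}\,\delta^2\Big[\delta\big(1+\max_{t\le s}|k_t|\big)+\big|H_\lambda(s,\bL_s,v)-H_\lambda(s)\big|\Big].
\end{equation}
Moreover $\E\max_t|k_t|^2\le C$.
\item[(ii)] If, in addition, $\sigma$ is affine in $z$ and satisfies (\ref{Acond}), then $C'$ depends only on $L,\alpha,\mu,\tau$. This is the case for partially coupled systems.
\item[(iii)] If $b,\sigma,f$ are affine in $\lambda$, then, without Assumption \ref{A3},
\[
\HH(s,\bar u_s)=\max_{v\in U_s}\HH(s,v)\qquad\text{for all $s$ and $\omega$}.
\]
For such systems, this condition characterizes the controls that cannot be improved by a change at one node.
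\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas \ref{dual} and \ref{ident},
\begin{equation}\label{key}
J(u)-J(\bar u)+\PP(a)h_s\big[\HH(s,v)-\HH(s,\bar u_s)\big]=\mathcal D(\xi)-\mathcal D(\hL).
\end{equation}
This identity does not use optimality. For affine dynamics $\xi=\hL$, and (iii) follows. Part (ii) follows from (i) and Lemma \ref{Lp}, since $\nu=0$. The bound on $k$ is contained in Lemma \ref{dual}.

To prove (\ref{MP}) we need a bound on the right side of (\ref{key}) that retains the full factor $\PP(a)$. Put $w=1+\max_{t\le s}|k(a_t)|$ and $\delta H_\lambda=H_\lambda(s,\bL_s,v)-H_\lambda(s)$. For $\theta\in[0,1]$ let $\lambda^\theta=(1-\theta)\xi+\theta\hL$ and
\[
\rho_t^\theta=h_t\big|[H_\lambda(t,\bL_t+\lambda_t^\theta,u_t)-H_\lambda(t,\bL_t,u_t)]e_t\big| .
\]
Then
\begin{equation}\label{split}
|\mathcal D(\hL)-\mathcal D(\xi)|\le\int_0^1\E\sum_t\rho_t^\theta\,d\theta+\PP(a)h_s|\delta H_\lambda|\,|e(a)| .
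\end{equation}
By Assumption \ref{A3} and (\ref{sig}),
\[
\rho_t^\theta\le C'h_t\Big[(1+|p_t|+|k_t|)|\lambda_t^\theta||e_t|+|q_t|\big(|\lambda_t^\theta||e_t|_t+|\lambda_t^\theta|_t|e_t|\big)\Big].
\]
Since $\sqrt{h_t}|\lambda|\le|\lambda|_t$, and by the Cauchy--Schwarz inequality in time, it follows that
\begin{equation}\label{rho}
\rho_t^\theta\le C'(1+|\pi_t|_t)\,|\lambda_t^\theta|_t\,|e_t|_t,\qquad
\sum_{j\ge t}\rho_j^\theta\le C'(1+[\pi]_t)\,[\lambda^\theta]_t\,[e]_t .
\end{equation}
Lemma \ref{dual} gives $\|\pi\|_{2,a_t}\le Cw$ for $t\le s$. As the transition probabilities are at least $\mu$, we also have $\|\pi\|_{2,c}\le Cw$ for $c\in\mathcal C$.

\emph{Nodes on the path.} Put $a_{s+1}=\emptyset$. The events $a_t\setminus a_{t+1}$, $t\le s$, are disjoint, and $\PP(a_t\setminus a_{t+1})\ge\mu\PP(a_t)$. By (\ref{rho}) and (\ref{glob}),
\[
\sum_{t\le s}\PP(a_t)\rho^\theta(a_t)\le C'w\,\E\big([\lambda^\theta][e]\big)\le C'w\,\varepsilon^3\PP(a).
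\]

\emph{Nodes off the path.} On the subtree of each $c\in\mathcal C$, use (\ref{rho}) and H\"older's inequality with exponents $2,4,4$. By (\ref{loc}), the total contribution of these nodes is at most
\begin{align*}
C'w\sum_{c\in\mathcal C}\PP(c)\|\lambda^\theta\|_{4,c}\|e\|_{4,c}
&\le C'w\sum_{c\in\mathcal C}\PP(c)\big(|\widehat X(c)|+|\xi^x(c)|\big)\big(|e^x(c)|+|\xi^x(c)|^2\big)\\
&\le C'w\big(\|\hL\|_2+\|\xi\|_2\big)\big(\|e\|_2+\|\xi\|_4^2\big)\\
&\le C'w\,\varepsilon^3\PP(a).
\end{align*}
The second line uses the disjointness of the members of $\mathcal C$, and the third uses (\ref{glob}).

For the last term of (\ref{split}), note that $\PP(a)h_s|e(a)|^2\le\|e\|_2^2$. Hence $\sqrt{h_s}|e(a)|\le C'\varepsilon^2$. Since $\varepsilon=\sqrt{h_s}\delta$, we obtain
\[
|\mathcal D(\hL)-\mathcal D(\xi)|\le C'\PP(a)h_s^{3/2}\delta^2\big(w\delta+|\delta H_\lambda|\big).
\]
Now (\ref{MP}) follows from (\ref{key}) and $J(u)\ge J(\bar u)$.
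\end{proof}

\begin{remark}
Let $U_s$ be a convex subset of a Euclidean space, let the coefficients be $C^1$ in $(\lambda,u)$, and put $v_\theta=\bar u_s+\theta(v-\bar u_s)$. By (\ref{l2a}), $\hL$ and $\xi$ are $O(\theta)$. So both $\mathcal D(\hL)$ and $\mathcal D(\xi)$ equal $\PP(a)h_s\theta\ip{H_u(s)}{v-\bar u_s}+o(\theta)$. Thus (\ref{key}) gives (\ref{local}) without Assumption \ref{A3}, and by Remark \ref{compare} it contains Theorems 3.5 and 4.3 of \cite{jl}. If Assumption \ref{A3} holds and the $\lambda$-derivatives are Lipschitz in $u$, then (\ref{MP}) gives the further condition
\[
\limsup_{\theta\downarrow0}\theta^{-2}\big[\HH(s,v_\theta)-\HH(s,\bar u_s)\big]\le0 .
\]
\end{remark}

\begin{remark}
The forward field $\Xi$ cannot be omitted. Take $T=1$, $h_0=h_1=1$ and two equally likely states. Let $b=\sigma=0$, $y_T=0$, $f(1)=u$, $l(0)=4y^2$, $l(1)=-u^2$ and $U_1=\{0,\delta\}$. Then $J=4(\E u_1)^2-\E u_1^2\ge0$, so $\bar u=0$ is optimal, and $\pi=0$. Here $\Xi_1(\eta)=-2\eta^2$ and $\HH(1,\delta)-\HH(1,0)=\delta^2-2\delta^2$. Without $\Xi$, both (i) and (iii) would fail for small $\delta$.
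\end{remark}

\section{Maximum principle with simpler Hamiltonians}

Suppose that the coefficients are twice differentiable in $\lambda$, and replace $\mathcal E_t(\lambda)$ by $\frac12h_t\ip{H_{\lambda\lambda}(t)\lambda}{\lambda}$ in (\ref{Pi}) and (\ref{Xi}). The solutions become quadratic forms $\frac12\ip{P_tx}{x}$ and $\frac12\ip{Q_t\eta}{\eta}$, and the two equations become matrix recursions. Let $\HH^{(2)}$ denote the resulting Hamiltonian (\ref{Ham}). It is the discrete counterpart of the Hamiltonians in \cite{p90,h17,hjx}, completed by the forward matrix $Q$.

\begin{theorem}\label{matrix}
Let Assumptions \ref{A1}--\ref{A3} hold and let $\bar u$ be optimal. Suppose that the second derivatives of $b,\sigma,f,l$ in $\lambda$ exist and are $L$-Lipschitz in $\lambda$. Then (\ref{MP}) holds for $\HH^{(2)}$, with a constant that may also depend on $\min_th_t$. This additional dependence is absent if each of $b,\sigma,f,l$ has the form $\varphi_0(t,x,y,u)+\varphi_1(t,u)z$.
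\end{theorem}

\begin{proof}
The replacement changes $\mathcal E_t(\xi_t)$ by at most $Ch_t(1+|\pi_t|)|\xi_t|^3$. In the special case, $\mathcal E_t$ does not depend on $z$, so $|\xi_t|$ may be replaced by $|\xi_t|_t$. In general this can be done at the cost of a factor $(\min_th_t)^{-3/2}$.

Split the tree as in the proof of Theorem \ref{main}. On the subtrees use H\"older's inequality with exponents $2,2$ and the bound $\|\xi\|_{6,c}\le\Gamma|\xi^x(c)|$. This gives
\[
\E\sum_th_t(1+|\pi_t|)|\xi_t|_t^3\le C'w\,\E\big([\xi]^3\big)\le C'w\|\xi\|_2\|\xi\|_4^2\le C'w\,\varepsilon^3\PP(a).
\]
By the representation of $\Pi$ and $\Xi$ in the proof of Lemma \ref{ident}, $|\HH-\HH^{(2)}|(s,v)$ is at most a constant of the stated kind times $w\sqrt{h_s}\delta^3$. The two Hamiltonians agree at $\bar u_s$.
\end{proof}

When the diffusion contains no control, the ordinary Hamiltonian suffices in the mean. Here the estimate is uniform under the monotone condition alone, with no reference to $\Gamma$ or $\nu$.

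\begin{theorem}\label{drift}
Let Assumptions \ref{A1}--\ref{A3} hold and let $\bar u$ be optimal. Suppose that $\sigma$ does not depend on $u$, that $|l_\lambda|\le L$ everywhere, and that the oscillations of $b$ and $f$ in $u$ are at most $L$. Put $h=\min_th_t$. There is $\gamma>0$, depending only on $L,\alpha,\mu,\tau$, such that whenever $h_s=h$,
\[
\E\sup_{v\in U_s}\big[H(s,\bL_s,v)-H(s,\bL_s,\bar u_s)\big]\le Ch^\gamma .
\]
\end{theorem}

\begin{proof}
Let $u$ differ from $\bar u$ only at time $s$, possibly at all nodes. Then $\hL$ solves (\ref{lin}) with $S\le2Lh$. Put $r_t=|\widehat X_t|+h$ and $r^*=\max_tr_t$. By Lemma \ref{L2}, there is $C_1\ge1$ with
\[
\E_t[\hL]_t^2+\E_t\max_{j\ge t}r_j^2\le C_1r_t^2 .
\]
In particular $r_{t+1}^2\le C_1r_t^2/\mu$.

We improve the exponent by an argument of Gehring's type \cite{ge}. For $\varrho\ge h=r_0$, stopping when $r_t$ first exceeds $\varrho$ gives
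\[
\E\big[(r^*)^2;\,r^*>\varrho\big]\le C_2\varrho^2\,\PP(r^*>\varrho),\qquad C_2=C_1^2/\mu .
\]
Take $\theta=1/C_2$, multiply by $\theta\varrho^{\theta-1}$ and integrate over $(h,\infty)$. We get
\[
\E(r^*)^{2+\theta}-h^\theta\E(r^*)^2\le\tfrac12\E(r^*)^{2+\theta}.
\]
Thus $\|r^*\|_{2+\theta}\le Ch$. By $|\widehat Y_t|\le Cr_t$ and Garsia's lemma, $\|\hL\|_{2+\theta}\le Ch$.

The first-order Taylor remainder of $H(t,\cdot,u_t)$ at $\bL_t$ is at most $C(1+|\pi_t|)|\hL_t|\min(1,|\hL_t|)$. Also $\min(1,|\hL_t|)\le([\hL]/\sqrt h)^{\theta/2}$. Since $\|\pi\|_2\le C$, these remainders contribute to (\ref{incr}) at most
\[
Ch^{-\theta/4}\,\E\big((1+[\pi])[\hL]^{1+\theta/2}\big)\le Ch^{1+\theta/4}.
\]
As $\sigma$ does not depend on $u$, we have $|H_\lambda(s,\bL_s,u_s)-H_\lambda(s)|\le C(1+|p_s|+|k_s|)$. This difference contributes at most $C\sqrt h\,\E((1+[\pi])[\hL])\le Ch^{3/2}$. Therefore
\[
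0\le J(u)-J(\bar u)\le-h\,\E\big[H(s,\bL_s,u_s)-H(s)\big]+Ch^{1+\theta/4}.
\]
Taking the supremum over $u_s$ at each node proves the claim with $\gamma=\theta/4$.
\end{proof}

\section{Examples}

In this section $d=2$, and the $\bar M_t$ are independent fair signs. We take $h_t=h=1/N$ for $t<T$, $h_T=1$, $x_0=0$ and $y_T=0$. Coefficients that are not specified are zero, and control sets that are not specified are $\{0\}$. In each example, Assumptions \ref{A1}--\ref{A3} hold with $L,\alpha,\mu,\tau$ independent of $N$.

The first example shows that the fields in Theorem \ref{main}(ii) cannot be replaced by the matrices $P$ and $Q$, even if one asks only for a defect tending to zero.

\begin{example}\label{ex1}\rm
Let $T=3N+1$, and divide the times before $T$ into
\[
I_1=\{0,\dots,N-1\},\qquad I_2=\{N,\dots,2N\},\qquad I_3=\{2N+1,\dots,3N\}.
\]
Take $U_t=\{0,1\}$ on $I_1$ and $U_t=\{-1,1\}$ on $I_3$. The forward state $(X^1,X^2,X^3)$ satisfies
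\[
\Delta X_t^1=1_{I_1}(t)u_t\Delta B_t,\qquad\Delta X_t^2=1_{I_3}(t)hu_t,\qquad\Delta X_t^3=1_{I_3}(t)hu_tX_t^1 .
\]
Let $Y=(Y',Y'')$ and $f(T)=(x^2,x^3)$, where superscripts of $x$ denote coordinates. Then $Y_t'=\E_tX_T^2\in[-1,1]$ and $Y_t''=\E_t[X_T^1X_T^2]$ for $t<T$.

Put $\psi(r)=r^2-\frac19\sin^2(3r)$. Then $\psi(r)\ge\max(0,r^2-\frac19)$ and $\psi(0)=\psi'(0)=\psi''(0)=0$. The cost is given by
\[
l=-\tfrac12u\ \text{ on }I_1,\qquad l=|y'|^2+\psi(z'')\ \text{ on }I_2,\qquad l=1-|y'|^2+\psi(z'')\ \text{ on }I_3,\qquad l(T)=\psi(x^1).
\]
Let $\bar u_t=\bar M_{2N+1}$ on $I_3$ and $\bar u_t=0$ otherwise. Then $J(\bar u)=0$.

We show that $\bar u$ is optimal. For any control, $X_T^1=\sqrt h\,\zeta$ with an $\F_N$-measurable integer $\zeta$, and the expected cost on $I_1$ is $-\frac h2\E\zeta^2$. All later costs are nonnegative. It suffices to show that their conditional mean given $\F_N$ is at least $hj/2$, where $j=\zeta^2$.

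If $j>N$, this follows from $\psi(X_T^1)\ge hj-\frac19\ge hj/2$. Let $1\le j\le N$. For $N\le t<3N$ write $\Delta Y_t'=D_t\bar M_{t+1}$, so that $Z_t''=\zeta D_t$. Put $\vartheta=\E_N\sum_{|t-2N|<j}D_t^2$. Since $Y'$ is a martingale up to time $3N$,
\[
\E_N\sum_{i=0}^{j-1}\big(|Y'_{2N-i}|^2+1-|Y'_{2N+1+i}|^2\big)\ge j(1-\vartheta).
\]
On the other hand,
\[
\E_N\sum_{|t-2N|<j}\psi(Z_t'')\ge j\vartheta-\tfrac29j .
\]
The two bounds add up to $\frac79j$. Hence $J\ge0$, and $\bar u$ is optimal.

Now take $v=1$ at any node $a$ at a time $s\in I_1$. This leaves $Y'$ unchanged. On the event $a$ it gives $|X_T^1|=\sqrt h$ and $|Z''_{2N}|=1$, and all other values of $Z''$ remain zero. The dynamics are affine in the state, so (\ref{key}) yields
\[
\HH(s,1)-\HH(s,0)=\tfrac12-\psi(1)-h^{-1}\psi(\sqrt h)<0 .
\]
The two terms containing $\psi$ are the only nonzero contributions of the $\mathcal E_t(\xi_t)$. They vanish in the quadratic version because $\psi''(0)=0$. Therefore
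\[
\HH^{(2)}(s,1)-\HH^{(2)}(s,\bar u_s)=\tfrac12
\]
for every $N$, every $s\in I_1$ and every $\omega$. This does not conflict with the continuous time theory: the optimal $Y'$ jumps by $1$ in one step, so it has no limit with continuous paths.
\end{example}

The second example shows that the powers in (\ref{MP}) are optimal, and that the dependence on $\Gamma$ cannot be removed.

\begin{example}\label{ex2}\rm
Let $T=2N+1$, $U_0=\{0,\delta\}$, $g(r)=r|r|/(1+|r|)$ and $F(r)=rg(r)$. The forward state is $(X^1,X^2)$, with
\[
\Delta X_0^1=u_0\Delta B_0,\qquad\Delta X_t^2=hg(X_t^1)\quad(N<t\le2N),\qquad l(T)=2x^1x^2-F(x^1).
\]
Since $X^1$ is constant from time $N+1$ on, $X_T^2=g(X_T^1)$ and $J=\E F(X_T^1)\ge0$. So $\bar u=0$ is optimal and $\pi=0$. As $g'(0)=0$, the forward part of $\xi$ is $(X^1,0)$. Hence
\begin{equation}\label{defect}
\HH(0,\delta)-\HH(0,0)=h^{-1}\E F(X_T^1).
\end{equation}
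Here $|X_T^1|=\delta\sqrt h$, and (\ref{defect}) equals $\sqrt h\,\delta^3/(1+\delta\sqrt h)$. Neither power in (\ref{MP}) can be increased.

Next let $\delta=1$, let $N$ be even, and couple $X^1$ with a scalar backward equation. Put
\[
\Delta X_t^1=-2Z_t\Delta B_t\quad(t=2,4,\dots,N),\qquad f(T)=\kappa_Tx^1 .
\]
Here $\kappa_1=1$. For $1\le t\le N$ we set $\kappa_{t+1}=1+\bar M_{t+1}$ if $\kappa_t=1$, and $\kappa_{t+1}=4-3\bar M_{t+1}$ if $\kappa_t=2$. In all other cases $\kappa_{t+1}=\kappa_t$. Assumption \ref{A2} holds with $G=(1,0)$ and $\alpha=1/2$. Also $\nu=0$, and the argument leading to (\ref{defect}) is unchanged.

Substitution shows that the solution satisfies $Y_t+h_tf(t,\Lambda_t,u_t)=\kappa_tX_t^1$ for $t\ge1$, where
\[
X_{t+1}^1=\big(1+\tfrac23\bar M_{t+1}\big)X_t^1\ \text{ if }\kappa_t=2,\qquad X_{t+1}^1=X_t^1\ \text{ otherwise}.
\]
Let $j$ be the least integer with $(5/3)^j\sqrt h\ge1$. For large $N$, with probability $4^{-j}/2$ the process $\kappa$ makes $j$ cycles $1\to2\to1$ and then moves to $0$. On this event $F(X_T^1)\ge1/2$. Since $\log2/\log(5/3)<1.36$, the quantity (\ref{defect}) is at least $h^{0.36}/16$, which is not $O(\sqrt h)$.
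\end{example}

The last example shows that the dependence on $\nu$ cannot be removed either.

\begin{example}\rm
Let $T=N+1$, $m=n=1$ and $U_0=\{0,1\}$. For a fixed small $\kappa>0$, take
\[
\sigma(0)=u,\quad\sigma(N)=-\kappa(z-\sin z),\quad f(T)=(1+\bar M_T)x,\quad l(0)=z_*^2u,\quad l(N)=-z^2,
\]
where $z_*\in(0,1)$ solves $z+\kappa(z-\sin z)=1$. Assumption \ref{A2} holds with $G=1$ and $\alpha=1$. For small $\kappa$, Lemma \ref{Lp} applies with $A=0$, so $\Gamma$ is bounded in $N$.

For $u_0=1$ we find $Z_N+\kappa(Z_N-\sin Z_N)=\bar M_1$, so $|Z_N|=z_*$ and $J=0$. Hence $\bar u=0$ is optimal, and $\pi=0$. The variational equation gives $|\xi_N^z|=1$. Therefore $\HH(0,1)-\HH(0,0)=1-z_*^2>0$ for every $N$.
\end{example}

\end{document}
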